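# A Necessary and Sufficient Condition for Exact Convex Relaxations of Energy-Management and Eco-Driving Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which networks of energy buffers and converters can be optimized by relaxing the converter equations into convex inequalities. Heuts and Donkers state that five requirements make this relaxation exact. We first show, with two converters and one node, that these requirements do not suffice. We then give a condition on the prices of the linearized network that is necessary and sufficient for exactness in every feasible instance, where loads and bounds are arbitrary and the converter slopes lie in prescribed intervals. Converters may be nonsmooth, state dependent and have several inputs, and no constraint qualification is needed. Under the same condition, every local minimum is global, and regularizing the relaxation around any feasible point gives a feasible solution for every positive weight. Finally, we derive a simple sign test and apply the results to eco-driving and to waste-heat recovery.

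## I. Introduction

Eco-driving and vehicle energy management both save energy by solving an optimal control problem. The former selects a velocity profile, and the latter divides the power demand over the sources on board. Heuts and Donkers [1] describe both by a network of buffers with linear dynamics and converters with nonlinear characteristics. The converter equations make the problem non-convex. The usual remedy is to allow each converter to lose more energy than its model prescribes. The resulting convex relaxation is called *exact* if these fictitious losses do not lower the optimal cost.

For vehicles, global solutions have been studied for monotone component models [2], for networks of quadratic converters [3], [4], and for electrified powertrains with a prescribed or a free velocity [5]. The main result of [1], its Theorem 5, is meant to unify such results. It asserts exactness under convexity, sign and rank requirements. As Example 1 below shows, this assertion can fail when a node conserves energy. The question of which networks have an exact relaxation therefore needs a different answer.

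The closest earlier result that we know of is due to Sojoudi, Fattahi and Lavaei [6]. They consider box-constrained networks in which every line joins two nodes through a monotone convex characteristic, with monotone convex nodal costs. For feasible problems, their relaxation finds the optimal nodal injections, although it may fail to find the flows. Sufficient conditions for concave, state-monotone dynamics are given in [7]. Necessary conditions are scarcer. Liu, Li and Guo [8] characterize exactness of the complementarity relaxation for a single storage unit, in terms of an optimal relaxed trajectory. Zhou and Low [9] relate exactness and the absence of spurious local minima to the existence of certain paths and a Lyapunov-like function. Their notion of exactness requires every relaxed optimum to be feasible, which often fails for vehicles [1].

In this paper, we characterize the networks whose relaxation is exact in every feasible instance (Theorem 6). The network matrices, buffer dynamics and cost coefficients are arbitrary, so the result is not confined to the two-terminal components of [6]. The main step shows that exactness for affine converters implies exactness for all convex converters with slopes in the same intervals. We also recover a complete optimal trajectory from any feasible point by convex optimization (Theorem 9). Two ingredients have earlier origins. Nonnegative prices are a familiar explanation of exactness, see [1], [10]. Penalizing the distance to a reference point is used in [11], where feasibility is obtained for large weights under a constraint qualification. Here, any positive weight will do.

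Section II sets up the model and gives three examples. Section III contains the characterization, the sign test, the recovery method and two hardness results. Section IV settles the examples, and Section V concludes.

## II. Modelling Framework

This section recalls the problem of [1], rewrites it in a compact form, and introduces the examples. Inequalities between vectors or matrices are entrywise.

### A. General description

The model of [1] has $M$ converters, $J$ nodes and time instants $k\in\{0,\dots,K-1\}$. For a given initial state, it reads

$$
\begin{aligned}
\min\ &\textstyle\sum_k a^\top u_k+b^\top y_k\\
\text{s.t. }\ &h_m(x_{m,k},u_{m,k},y_{m,k})=0,\\
&x_{k+1}=Ax_k+Bu_k+f_k,\\
&Ex_k+Fu_k+Gy_k+s_k=v_k,
\end{aligned}\tag{1}
$$

with lower and upper bounds on the states $x_k$ and inputs $u_k$. An entry of $s_k$ is zero at a conservative node and nonnegative at a dissipative node. The relaxation replaces $h_m=0$ by $h_m\le0$. Theorem 5 of [1] asserts that it is exact if

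- *i)* each $h_m$ is convex;
- *ii)* $\partial h_m/\partial y<0$;
- *iii)* $b$ and $G$ have positive entries;
- *iv)* no node is connected both to the output of a converter and to its input or state;
- *v)* $F+G\,\partial y_k/\partial u_k$ has rank $J$.

We assume that each converter equation has a solution $y$ for all states and inputs within their bounds. Under *i)* and *ii)*, this solution is a convex function $\varphi_m(x,u)$, and $h_m\le0$ means $y\ge\varphi_m(x,u)$. We work with this explicit form and do not impose *iii)*–*v)*.

### B. Optimal Control Problem

Stack $x_1,\dots,x_K,u_0,\dots,u_{K-1}$ into $w\in\mathbb R^n$ and all outputs into $y\in\mathbb R^N$. We call each row of the dynamics and of the node equations a *balance*. The dissipative nodes form the set $\mathcal D$, and all other balances form the set $\mathcal C$. Reusing $a,b,s,v$ for stacked vectors and writing $z=(w,y)$, Problem (1) is a special case of

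$$\min\ c(z)=a^\top w+b^\top y\tag{2a}$$

subject to

$$y=\varphi(w),\tag{2b}$$

$$Lw+Hy+s=v,\qquad s_{\mathcal C}=0,\quad s_{\mathcal D}\ge0,\tag{2c}$$

$$w\in W=\{w:\underline w\le w\le\overline w\},\tag{2d}$$

where the bounds are finite. The slack $s$ is determined by $z$. A point is *feasible* if it satisfies (2b)–(2d). It is *relaxed* if it satisfies (2c), (2d) and

$$y\ge\varphi(w).\tag{3}$$

The infima of $c$ over the feasible and the relaxed points are denoted by $p_{\rm NC}$ and $p_{\rm CR}$. Clearly $p_{\rm CR}\le p_{\rm NC}$.

What is known about the converters is expressed by nonempty intervals $I_{mi}\subseteq\mathbb R$ and the set

$$\mathcal S=\{\Theta\in\mathbb R^{N\times n}:\Theta_{mi}\in I_{mi}\text{ for all }m,i\}.$$

The interval $\{0\}$ says that output $m$ does not depend on variable $i$. The interval $[0,\infty)$ expresses monotonicity, and a bounded interval restricts a marginal efficiency.

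A *network* consists of $L,H,a,b,\mathcal C,\mathcal D$ and $\mathcal S$. An *instance* of the network consists of a load $v$, a box $W$ and a continuous map $\varphi:W\to\mathbb R^N$ such that, for every $w\in W$, some $\Theta\in\mathcal S$ satisfies

$$\varphi(w')\ge\varphi(w)+\Theta(w'-w)\quad\text{for all }w'\in W.\tag{4}$$

We then say that $\Theta$ *supports* $\varphi$ at $w$. Such a map is convex, and a differentiable convex map qualifies if its Jacobian lies in $\mathcal S$. Bounds and converter models may vary with $k$, so speed limits and terminal constraints are included. An instance is called feasible if it has a feasible point. The feasible points form a compact set, so $p_{\rm NC}$ is then attained.

### C. Examples

**Example 1.** Take $K=1$, no buffers, and two converters $y_m=u_m^2$ with $1\le u_m\le2$. Connect them to the conservative node $y_1+y_2=6$ and minimize $y_1+2y_2$. Here $h_m=u_m^2-y_m$, $b=[1\ \ 2]^\top$, $G=[1\ \ 1]$ and $F=0$, and the matrix in *v)* is $[2u_1\ \ 2u_2]$. Thus *i)*–*v)* hold.

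The cost equals $6+y_2$. At a feasible point $y_1\le4$, so $y_2\ge2$ and $p_{\rm NC}=8$. The relaxation admits $u=(1,1)$, $y=(5,1)$, so $p_{\rm CR}=7$. Hence, Theorem 5 of [1] does not hold as stated. Its proof resets an output whose multiplier is zero. This leaves the Lagrangian unchanged, but can violate a conservative node.

**Example 2.** We combine the eco-driving and the series-hybrid models of [1] in the distance domain. The vehicle is described by

$$
\begin{aligned}
x_{{\rm kin},k+1}-A_dx_{{\rm kin},k}-B_du_{{\rm kin},k}&=f_k,\\
u_{{\rm kin},k}-u_{{\rm em},k}+s_k&=0,\\
y_{{\rm v},k}-x_{{\rm kin},k}&=0,\\
y_{\ell,k}-u_{{\rm v},k}&=0,\\
x_{{\rm t},k}+\delta_su_{\ell,k}-x_{{\rm t},k+1}&=0,
\end{aligned}\tag{5}
$$

with $y_{\rm v}=\frac12m_eu_{\rm v}^2$ and $y_\ell=1/u_\ell$. Here $x_{\rm kin}$ is the kinetic energy, $u_{\rm v}$ the velocity, $u_\ell$ its reciprocal, $\delta_s$ the sampling distance, and $x_{\rm t}$ the elapsed time, starting at zero. The net force $u_{\rm kin}$ is the machine force $u_{\rm em}$ minus the brake force $s_k\ge0$. The electrical bus and the battery satisfy

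$$
\begin{aligned}
y_{{\rm em},k}+y_{{\rm b},k}+y_{{\rm f},k}&=v_{{\rm e},k},\\
x_{{\rm b},k+1}-x_{{\rm b},k}+u_{{\rm b},k}&=0,
\end{aligned}\tag{6}
$$

where $-v_{{\rm e},k}\ge0$ is an auxiliary load. The outputs $y_{\rm em}=\varphi_{\rm em}(u_{\rm em},x_{\rm kin})$, $y_{\rm b}=\varphi_{\rm b}(u_{\rm b})$ and $y_{\rm f}=\varphi_{\rm f}(u_{\rm f})$ are the energies drawn from the bus by the machine, the battery and the engine-generator. These maps are convex, differentiable and nonnegative at zero input. The first is nondecreasing in $u_{\rm em}$, and the other two are nonincreasing. The cost is the fuel $\sum_ku_{{\rm f},k}$.

**Example 3.** Suppose that heat is recovered from the engine and that a fuel-fired heater with input $u_{\rm h}$ is also present. The balances are

$$
\begin{aligned}
y_{{\rm f},k}+y_{{\rm b},k}&=v_{{\rm e},k},\\
y_{{\rm r},k}+y_{{\rm h},k}+s_k&=v_{{\rm h},k},\\
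x_{{\rm b},k+1}-x_{{\rm b},k}+u_{{\rm b},k}&=f_k,
\end{aligned}\tag{7}
$$

with $s_k\ge0$, and the cost is $\sum_k(u_{{\rm f},k}+u_{{\rm h},k})$. Both $y_{\rm f}$ and $y_{\rm r}$ depend on the engine fuel $u_{\rm f}$, while $y_{\rm h}$ depends on $u_{\rm h}$ and $y_{\rm b}$ on $u_{\rm b}$. We write the slopes as $-\eta_{\rm f},-\eta_{\rm r},-\eta_{\rm h},-\eta_{\rm b}$, where

$$\eta_{\rm f},\eta_{\rm b}>0,\qquad0\le\eta_{\rm r}\le\overline\eta_{\rm r},\qquad0<\underline\eta_{\rm h}\le\eta_{\rm h}\le1.$$

The engine links fuel, electricity and heat, so it is not a two-terminal component.

## III. Solution Framework

A *price vector* is an element of $\Lambda=\{\lambda:\lambda_{\mathcal D}\ge0\}$, with one entry per balance. For $\Theta\in\mathcal S$, it defines the *output prices* and the *reduced costs*

$$\mu(\lambda)=b+H^\top\lambda,\qquad\rho(\Theta,\lambda)=a+L^\top\lambda+\Theta^\top\mu(\lambda).$$

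We write $p\sqsubseteq q$ if, for every $i$, either $p_i=0$ or $p_iq_i>0$. This is the usual conformity of signs, see [12]. In place of *iii)*–*v)*, we make a single requirement on the network.

> **(P)** For every $\Theta\in\mathcal S$ and $\lambda\in\Lambda$, there is a $\lambda'\in\Lambda$ with $\mu(\lambda')\ge0$ such that
> $$\lambda'_{\mathcal D}\sqsubseteq\lambda_{\mathcal D},\qquad\rho(\Theta,\lambda')\sqsubseteq\rho(\Theta,\lambda).\tag{8}$$

In words, negative output prices can be removed without creating or reversing an incentive to change any variable. The requirement does not involve the loads, the bounds or an optimal solution. Corollary 7 gives a simpler form under a rank condition.

### A. Global Solutions using Convex Relaxations

Let $z$ and $z'$ have slacks $s$ and $s'$. Since $s'-s=-L(w'-w)-H(y'-y)$, we have for all $\Theta$ and $\lambda$

$$
\begin{aligned}
c(z')-c(z)={}&\rho(\Theta,\lambda)^\top(w'-w)+\lambda^\top(s'-s)\\
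&+\mu(\lambda)^\top\big(y'-y-\Theta(w'-w)\big).
\end{aligned}\tag{9}
$$

We first treat *affine* instances, in which $\varphi(w)=\Theta w+\gamma$ with $\Theta\in\mathcal S$.

**Lemma 4.** *Requirement (P) holds if and only if $p_{\rm CR}=p_{\rm NC}$ for every feasible affine instance.*

*Proof.* Assume (P), and let $z$ solve (2) for an affine instance. By linear programming duality, there is a $\lambda\in\Lambda$ with $\lambda^\top s=0$ such that $w$ minimizes $\rho(\Theta,\lambda)^\top w'$ over $w'\in W$. The latter means that $w_i=\underline w_i$ if $\rho_i>0$, and $w_i=\overline w_i$ if $\rho_i<0$. By (8), both properties also hold for the vector $\lambda'$ given by (P). Now apply (9), with $\lambda'$, to any relaxed $z'$. As $y'-y-\Theta(w'-w)=y'-\varphi(w')\ge0$, all three terms are nonnegative. Hence $p_{\rm CR}=c(z)=p_{\rm NC}$.

Conversely, fix $\Theta\in\mathcal S$ and $\lambda\in\Lambda$, and let $\varphi(w)=\Theta w$. Let $w_i$ range over $[0,1]$, $[-1,0]$ or $[-1,1]$ when $\rho_i(\Theta,\lambda)$ is positive, negative or zero, respectively. Put $v_j=1$ if $j\in\mathcal D$ and $\lambda_j=0$, and $v_j=0$ otherwise. The origin is feasible with slack $v$, and $\lambda^\top v=0$. By (9), it solves (2).

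By assumption, the origin also solves the relaxation, which is a linear program. Let $\lambda'\in\Lambda$ be the multiplier of (2c) in that program. Stationarity in $y$ shows that the multiplier of (3) is $\mu(\lambda')$, so $\mu(\lambda')\ge0$. Complementary slackness gives $\lambda'_j=0$ whenever $v_j=1$, which is the first relation in (8). Finally, the origin minimizes $\rho(\Theta,\lambda')^\top w$ over the chosen box, which is the second relation. ∎

For nonlinear converters, Problem (2) need not have multipliers at its minimizer, so this argument does not carry over. We will instead compare a relaxed point and a feasible point through a single affine instance, whose slopes are supplied by the next lemma.

**Lemma 5.** *In any instance, let $w,w^0\in W$, let $d=w^0-w$, and let $\Theta\in\mathcal S$ support $\varphi$ at $w$. Then some $\widetilde\Theta\in\mathcal S$ satisfies*

$$\widetilde\Theta d=\varphi(w^0)-\varphi(w),\qquad(\widetilde\Theta_{mi}-\Theta_{mi})d_i\ge0\quad\text{for all }m,i.\tag{10}$$

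*Proof.* Let $\Theta^0\in\mathcal S$ support $\varphi$ at $w^0$. Let $\widehat\Theta_{mi}$ be whichever of $\Theta_{mi}$ and $\Theta^0_{mi}$ has the larger product with $d_i$. Then $\widehat\Theta\in\mathcal S$, and (4) gives

$$\Theta d\le\varphi(w^0)-\varphi(w)\le\Theta^0d\le\widehat\Theta d.$$

Hence, for each $m$, a convex combination of the $m$-th rows of $\Theta$ and $\widehat\Theta$ satisfies the $m$-th equation in (10). Take it as row $m$ of $\widetilde\Theta$. Its entries lie in the intervals $I_{mi}$, and the inequalities in (10) hold by the choice of $\widehat\Theta$. ∎

We can now state the main result. Let $\operatorname{box}(w,w')$ denote the smallest box containing $w$ and $w'$.

**Theorem 6.** *For any network, the following statements are equivalent.*

- *a) Requirement (P) holds.*
- *b) Every feasible instance satisfies $p_{\rm CR}=p_{\rm NC}$.*
- *c) In every instance, for every feasible $z^0$ and every relaxed $z^*$, there is a feasible $z$ with*
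$$w\in\operatorname{box}(w^*,w^0),\qquad c(z)\le c(z^*).\tag{11}$$
- *d) In every instance, every local minimizer of (2) is a global minimizer of the relaxation, and hence of (2).*

*Proof.* We start with the implication from a) to c). Let $Q=\operatorname{box}(w^*,w^0)$ and $\varepsilon>0$.

*Step 1: a polyhedral model.* For each $q\in Q$, (4) provides an affine minorant of $\varphi$ that equals $\varphi$ at $q$ and has its slope in $\mathcal S$. By continuity, it is within $\varepsilon$ of $\varphi$ on a neighbourhood of $q$ in $Q$. Select finitely many of these minorants whose neighbourhoods cover $Q$, including the one for $q=w^0$. Their entrywise maximum $\psi$ satisfies

$$\varphi-\varepsilon\mathbf1\le\psi\le\varphi\ \text{ on }Q,\qquad\psi(w^0)=\varphi(w^0).\tag{12}$$

Moreover, $\psi$ is supported at every point by a matrix in $\mathcal S$, obtained by taking an active piece in each row.

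*Step 2: a linear program.* Consider

$$\min\ c(z)+\varepsilon\|w-w^0\|_1\quad\text{s.t. }\ y\ge\psi(w),\ \text{(2c)},\ w\in Q.\tag{13}$$

This is a linear program, since the norm is affine on $Q$. By (12), $z^*$ satisfies its constraints. It is also bounded below. Indeed, (P) provides a $\lambda'\in\Lambda$ with $\mu(\lambda')\ge0$, and the constraints imply

$$c(z)\ge(a+L^\top\lambda')^\top w+\mu(\lambda')^\top\psi(w)-\lambda'^\top v,$$

where the right-hand side is bounded on $Q$.

Let $z=(w,y)$ solve (13), and let $\lambda\in\Lambda$ be the multiplier of (2c). By stationarity in $y_m$, the nonnegative multipliers of the pieces of $\psi_m$ sum to $\mu_m(\lambda)$. If this sum is positive, let row $m$ of $\Theta$ be the average of the slopes of the pieces, weighted by their multipliers. Otherwise, take the slope of any piece that attains $\psi_m(w)$. A piece with a positive multiplier has value $y_m$ at $w$, and therefore attains $\psi_m(w)$. Thus $\Theta\in\mathcal S$ supports $\psi$ at $w$, and

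$$\mu(\lambda)\ge0,\qquad\mu(\lambda)^\top(y-\psi(w))=0,\qquad\lambda^\top s=0.\tag{14}$$

The remaining optimality condition says that $w$ minimizes $\rho(\Theta,\lambda)^\top w'+\varepsilon\|w'-w^0\|_1$ over $w'\in Q$. Put $d=w^0-w$. Replacing the single entry $w_i$ by $w_i^0$ shows that $\rho_i(\Theta,\lambda)d_i\ge\varepsilon|d_i|$.

*Step 3: an affine comparison.* Apply Lemma 5 to $\psi$ to obtain $\widetilde\Theta$. By (10) and $\mu(\lambda)\ge0$,

$$\rho_i(\widetilde\Theta,\lambda)d_i=\rho_i(\Theta,\lambda)d_i+\sum_m\mu_m(\lambda)(\widetilde\Theta_{mi}-\Theta_{mi})d_i\ge\varepsilon|d_i|.\tag{15}$$

Consider the affine instance with map $w'\mapsto\psi(w)+\widetilde\Theta(w'-w)$, load $v$ and box $\operatorname{box}(w,w^0)$. In this instance $z$ is relaxed, and $z^0$ is feasible by (10) and (12). By Lemma 4, it has a feasible point $\hat z$ with $c(\hat z)\le c(z)$. Each $\hat w_i-w_i$ is a nonnegative multiple of $d_i$. Therefore (9), (14) and (15) give

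$$0\ge c(\hat z)-c(z)=\rho(\widetilde\Theta,\lambda)^\top(\hat w-w)+\lambda^\top\hat s\ge\varepsilon\|\hat w-w\|_1.$$

It follows that $\hat z=(w,\psi(w))$. This point thus satisfies (2c), and optimality of $z$ in (13) gives

$$c(w,\psi(w))\le c(z)\le c(z^*)+\varepsilon\|w^*-w^0\|_1.$$

*Step 4: the limit.* Let $\varepsilon\to0$ along a sequence for which the points $w\in Q$ converge. By (12) and the continuity of $\varphi$, the points $(w,\psi(w))$ converge to a feasible point of the original instance that satisfies (11). This proves c).

Next assume c), and let $z^0$ be a local minimizer of (2). Suppose that a relaxed $z^*$ has a lower cost. For $0<t\le1$, the point $z^0+t(z^*-z^0)$ is relaxed and also has a lower cost than $z^0$. Applying c) to it gives a feasible $z$ with $c(z)<c(z^0)$ and $\|w-w^0\|\le t\|w^*-w^0\|$. As $t\to0$, these points tend to $z^0$, a contradiction. So d) holds.

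Finally, d) implies b) because $p_{\rm NC}$ is attained, and b) implies a) by Lemma 4. ∎

Necessity is not caused by admitting affine converters. Suppose that (P) fails and that each $I_{mi}$ is open or a single point. The proof of Lemma 4 gives an instance with $p_{\rm NC}=0$ and a relaxed $z^*$ with $c(z^*)<0$. Add $\varepsilon\sum_iw_i(w_i-w_i^*)$ to $\varphi_m$, summing over those $i$ for which $I_{mi}$ is open. For small $\varepsilon>0$, this is again an instance, the origin is feasible and $z^*$ is relaxed. By compactness, $\liminf_{\varepsilon\to0}p_{\rm NC}\ge0$. The gap thus persists for quadratic converters that are strictly convex in every argument whose slope is not fixed.

Call $\lambda\in\Lambda$ *basic* for $\Theta$ if it is uniquely determined by those equations $\rho_i(\Theta,\lambda)=0$ and $\lambda_j=0$, $j\in\mathcal D$, that it satisfies. Each $\Theta$ has finitely many basic price vectors.

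**Corollary 7.** *Requirement (P) implies that $\mu(\lambda)\ge0$ whenever $\lambda$ is basic for some $\Theta\in\mathcal S$. The converse holds if the rows of $L+H\Theta$ indexed by $\mathcal C$ are linearly independent for all $\Theta\in\mathcal S$. For Problem (1), this is so if Requirement v) holds for all slopes in $\mathcal S$.*

*Proof.* The solutions $\lambda'$ of (8) form a polyhedron in $\Lambda$ that contains $\lambda$. If $\lambda$ is basic, this polyhedron is $\{\lambda\}$, which proves the first claim. The direction $\nu$ of a line in the polyhedron satisfies $\nu_{\mathcal D}=0$ and $(L+H\Theta)^\top\nu=0$. Under the rank assumption there is no such line, so the polyhedron has a vertex. A vertex is basic, which proves the converse.

For the last claim, let $(L+H\Theta)^\top\nu=0$ and take $k=K-1,\dots,0$ in turn. The columns of $x_{k+1}$ show that $\nu$ vanishes on the dynamics at time $k$. By *v)*, the columns of $u_k$ then show that it vanishes on the nodes at time $k$. ∎

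Under the rank requirement of [1], the missing hypothesis is therefore precisely that no basic price vector gives an output a negative price.

### B. A Sign Test

Often, exactness can be verified one variable at a time. Let $T(\Theta)$ be the matrix $L+H\Theta$ with the cost row $a^\top+b^\top\Theta$ added as row $0$, so that $\rho_i=T_{0i}+\sum_jT_{ji}\lambda_j$. We call $w_i$ a *transfer variable* if, for all $\Theta\in\mathcal S$,

$$T_{ji}T_{li}\le0\quad\text{for all }j\in\mathcal C\text{ and all rows }l\ne j,\text{ including }l=0.\tag{16}$$

We also use two elementary components. A *supply* at balance $j$ is a new variable with a nonnegative cost coefficient that enters only this balance, with coefficient $-1$. A *consumer* at $j$ is a new converter with its own input, slope interval $(0,\infty)$ and no cost, whose output enters only this balance, with coefficient $1$. Both add a transfer variable to the network.

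**Theorem 8.** *Let $H\ge0$ and $b\ge0$.*

- *a) If all variables are transfer variables, then (P) holds.*
- *b) If some variable is not, then supplies and one consumer can be added so that (P) fails.*
- *c) In any instance, let $z^*$ be relaxed, and let $w^0\in W$ differ from $w^*$ only in transfer variables. If*
$$\big(Lw^0+H\varphi(w^0)\big)_j\ge v_j\quad\text{for all }j\in\mathcal C,\tag{17}$$
*then some feasible $z$ satisfies (11).*

*Proof.* a) Given $\Theta$ and $\lambda$, let $\lambda'=\max\{\lambda,0\}$. Then $\lambda'_{\mathcal D}=\lambda_{\mathcal D}$ and $\mu(\lambda')\ge0$. Fix $i$, write $\rho_i$ and $\rho_i'$ for the two reduced costs, and consider the indices $j\in\mathcal C$ with $\lambda_j<0$ and $T_{ji}\ne0$.

- If there is none, then $\rho_i'=\rho_i$.
- If there is exactly one, then $T_{ji}\rho_i'\le0$ by (16), and $T_{ji}\rho_i=T_{ji}\rho_i'+T_{ji}^2\lambda_j<0$.
- If there are at least two, then two of these entries have opposite signs, and (16) forces all other entries of the column to vanish. Hence $\rho_i'=0$.

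In each case, (8) holds for entry $i$.

b) Let $T_{ji}T_{l_0i}>0$ for some $\Theta\in\mathcal S$, $j\in\mathcal C$ and $l_0\ne j$. Add a consumer at $j$ and a supply with cost $\pi_l\ge0$ at each balance $l\ne j$. Choose the costs so that $\tau=T_{0i}+\sum_l\pi_lT_{li}$ has the sign of $T_{ji}$. If $l_0=0$, take them all zero. Otherwise, take $\pi_{l_0}$ large and the others zero. The reduced costs of $w_i$ and of the supplies all vanish exactly when $\lambda_l=\pi_l$ for $l\ne j$ and $\lambda_j=-\tau/T_{ji}$. This price vector is basic and gives the consumer the output price $\lambda_j<0$. By Corollary 7, (P) fails.

c) Fix all variables that are not transfer variables at their values in $w^*$. At every balance $j$, add a supply $q_j\in[0,q_j^0]$ with cost coefficient $\kappa>0$, where

$$q^0=\max\{Lw^0+H\varphi(w^0)-v,\,0\}.$$

The resulting network satisfies (P) by a). By (17), the point $(w^0,\varphi(w^0))$ with $q=q^0$ is feasible for it, and $z^*$ with $q=0$ is relaxed. Theorem 6 gives $w^\kappa\in\operatorname{box}(w^*,w^0)$ and $q^\kappa\ge0$ that are feasible for the extended network and satisfy

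$$c(w^\kappa,\varphi(w^\kappa))+\kappa\mathbf1^\top q^\kappa\le c(z^*).$$

The first term is bounded, so $q^\kappa\to0$ as $\kappa\to\infty$. Any limit point of $(w^\kappa,\varphi(w^\kappa))$ is feasible for (2) and satisfies (11). ∎

For networks of two-terminal lines, the equality of optimal values implied by part a) is due to [6]. Part b) shows that the test cannot be weakened if exactness must survive the addition of elementary components. Part c) does not presuppose a feasible point. Condition (17) only asks that $w^0$ leave no surplus at a conservative balance, and deficits are allowed.

### C. Enforcing Exact Relaxations

Even if $p_{\rm CR}=p_{\rm NC}$, a solver may return a point that violates (2b). It is suggested in [1] to add selected outputs to the cost with a small weight. The location of $w$ in (11) leads to a different regularization, which comes with a guarantee.

Let $\mathcal I$ be a set of variables, and let $r$ be a reference value for $w_{\mathcal I}$ within the bounds. For $\sigma>0$, consider the convex problems

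$$\min\ \{c(z)+\sigma\|w_{\mathcal I}-r\|_2^2:\ z\text{ relaxed}\},\tag{18}$$

$$\min\ \{\|w_{\mathcal I}-r\|_2^2:\ z\text{ relaxed},\ c(z)\le p_{\rm CR}\}.\tag{19}$$

Both can be written as second-order cone programs whenever the relaxation can.

**Theorem 9.** *Suppose that a relaxed point exists and that one of the following holds.*

- *a) Requirement (P) holds, $\mathcal I$ contains all variables, and $(r,\varphi(r))$ is feasible.*
- *b) $H\ge0$, $b\ge0$, $\mathcal I$ consists of transfer variables, and (17) holds for every $w^0$ obtained from a relaxed point by replacing $w_{\mathcal I}$ with $r$.*

*Then $p_{\rm CR}=p_{\rm NC}$, and (18) and (19) have solutions. For every solution $(w,y)$ of either problem, $(w,\varphi(w))$ is feasible. For (18), its cost is at most $p_{\rm NC}+\sigma\|\overline w-\underline w\|_2^2$. For (19), it is a global minimizer of (2).*

*Proof.* Let $z^*$ be relaxed, and form $w^0$ by replacing $w^*_{\mathcal I}$ with $r$. Theorem 6c) or Theorem 8c) gives a feasible $z$ that satisfies (11). Its cost is no larger than that of $z^*$. Moreover, $\|w_{\mathcal I}-r\|_2<\|w^*_{\mathcal I}-r\|_2$ unless $w=w^*$.

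Consequently, the infima in the relaxation, in (18) and in (19) do not change when $z$ is restricted to the compact set of feasible points. So they are attained, and $p_{\rm CR}=p_{\rm NC}$. If $z^*$ solves (18) or (19), the strict inequality is impossible. Thus $z=(w^*,\varphi(w^*))$ is feasible and costs at most $c(z^*)$. For (19), this is at most $p_{\rm CR}$. For (18), the stated bound follows by comparing $z^*$ with a minimizer of (2). ∎

### D. Computational Complexity

Theorem 9a) needs a feasible point, and Theorem 8a) does not recognize every network that satisfies (P). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm removes either limitation.

**Theorem 10.** *Already for $K=1$:*

- *a) deciding whether an instance is feasible is NP-hard, even with two nodes, quadratic converters and a network that satisfies (P);*
- *b) deciding whether a network satisfies (P) is coNP-hard, even with a single converter.*

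*Proof.* a) Given positive integers $\alpha_1,\dots,\alpha_M$, it is NP-complete to decide whether $\sum_m\pm\alpha_m=0$ for some choice of signs [13]. Let $\bar\alpha=\max_m\alpha_m$. Take zero cost, the converters $y_m=u_m^2-3\bar\alpha u_m$ with $|u_m|\le\alpha_m$ and slope interval $(-\infty,0)$, and the conservative nodes

$$\textstyle\sum_mu_m=0,\qquad\sum_my_m=\sum_m\alpha_m^2.$$

All inputs are transfer variables, so (P) holds. Given the first node, the second reads $\sum_mu_m^2=\sum_m\alpha_m^2$, which holds exactly when $u_m=\pm\alpha_m$ for all $m$. So the instance is feasible if and only if the signs exist.

b) It is NP-complete to decide whether a connected graph on the vertices $1,\dots,J$ has a Hamiltonian path from $1$ to $J$ [13]. Make every vertex a conservative node. For each ordered pair $(j,l)$ of adjacent vertices, add an input of unit cost with coefficient $1$ at $j$ and $-1$ at $l$. Add a supply of cost $J-2$ at node $1$ and a consumer, with slope $\theta>0$, at node $J$. The reduced costs are $1+\lambda_j-\lambda_l$, $J-2-\lambda_1$ and $\theta\lambda_J$, and the only output price is $\lambda_J$. Since the graph is connected, the rank assumption of Corollary 7 holds. Hence (P) fails if and only if some basic $\lambda$ has $\lambda_J<0$.

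For such a $\lambda$, we must have $\lambda_1=J-2$, and the edges with $|\lambda_j-\lambda_l|=1$ must connect all vertices. Otherwise, $\lambda$ could be shifted on a connected component of these edges without violating its defining equations. A simple path of such edges from $1$ to $J$ lowers the price by more than $J-2$. It therefore has $J-1$ edges and is Hamiltonian. Conversely, the prices $J-2,J-3,\dots,-1$ along a Hamiltonian path form a basic vector with $\lambda_J<0$. ∎

## IV. Case Study Showing the Exactness of Relaxations

We now settle the three examples analytically.

In Example 1, allow any cost $b_1y_1+b_2y_2$ and any positive slopes $\theta_m$. The reduced costs are $\theta_m(b_m+\lambda)$, so the basic prices are $-b_1$ and $-b_2$. By Corollary 7, (P) holds if and only if $b_1=b_2$. Positivity of $b$ is therefore irrelevant at this node. By contrast, if all nodes of (1) are dissipative and $b,G\ge0$, then (P) holds with $\lambda'=\lambda$, so the conclusion of [1] is valid in that case.

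**Corollary 11.** *In Example 2, let the bounds on velocity and time be*

$$0<\underline u_{{\rm v},k}\le u_{{\rm v},k}\le\overline u_{{\rm v},k},\qquad1/\overline u_{{\rm v},k}\le u_{\ell,k}\le1/\underline u_{{\rm v},k},\qquad0\le x_{{\rm t},k}\le T_{\max}.$$

*Let the remaining bounds imply $x_{{\rm kin},k}\le\frac12m_e\overline u_{{\rm v},k}^2$ and admit $u_{{\rm em},k}=u_{{\rm b},k}=u_{{\rm f},k}=0$ and $x_{{\rm b},k}=x_{{\rm b},0}$ for all $k$. If a relaxed point exists, then the conclusions of Theorem 9 hold with the reference*

$$u_{\rm v}=\overline u_{\rm v},\quad u_\ell=1/\overline u_{\rm v},\quad x_{\rm t}=0,\quad u_{\rm em}=u_{\rm b}=u_{\rm f}=0,\quad x_{\rm b}=x_{{\rm b},0}.\tag{20}$$

*Proof.* We have $H\ge0$ and $b=0$. Choose the slope intervals according to the monotonicity of the converters, and let $\mathcal I$ consist of the variables in (20). Each of them appears in at most two rows of $T$, with opposite signs, and is thus a transfer variable.

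Insert (20) into a relaxed point. The kinetic-energy dynamics are unaffected. The last three left-hand sides in (5) become $\frac12m_e\overline u_{\rm v}^2-x_{\rm kin}\ge0$, $0$ and $\delta_s/\overline u_{\rm v}>0$. In (6), the first left-hand side is nonnegative while $v_{{\rm e},k}\le0$, and the second is zero. So (17) holds, and Theorem 9b) applies. ∎

This covers every road profile and horizon, two-sided battery limits, and the charge-sustaining constraint $x_{{\rm b},K}=x_{{\rm b},0}$. The reference (20) is known in advance and need not be a feasible trajectory.

In Example 3 with $\overline\eta_{\rm r}>0$, the engine input is not a transfer variable. Here Theorem 6 gives a sharp threshold that the sign test does not detect.

**Corollary 12.** *For any horizon, the relaxation of Example 3 is exact in every feasible instance if and only if $\overline\eta_{\rm r}\le\underline\eta_{\rm h}$.*

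*Proof.* Let $\lambda_{\rm e}$, $\lambda_{\rm h}\ge0$ and $\lambda_{\rm b}$ be the prices of the three balances (7) at one instant. The inputs have the reduced costs

$$\rho_{\rm f}=1-\eta_{\rm f}\lambda_{\rm e}-\eta_{\rm r}\lambda_{\rm h},\qquad\rho_{\rm h}=1-\eta_{\rm h}\lambda_{\rm h},\qquad\rho_{\rm b}=\lambda_{\rm b}-\eta_{\rm b}\lambda_{\rm e}.$$

If $\overline\eta_{\rm r}>\underline\eta_{\rm h}$, choose $\eta_{\rm r}>\eta_{\rm h}$ and set all three to zero at every instant. This determines a basic price vector with $\lambda_{\rm e}=(1-\eta_{\rm r}/\eta_{\rm h})/\eta_{\rm f}<0$. Since $\lambda_{\rm e}$ is an output price, (P) fails.

Now let $\overline\eta_{\rm r}\le\underline\eta_{\rm h}$. Replace every $\lambda_{\rm e}$ and $\lambda_{\rm b}$ by its positive part. At the instants with $\lambda_{\rm e}<0$ and $\eta_{\rm r}\lambda_{\rm h}>1$, also replace $\lambda_{\rm h}$ by $1/\eta_{\rm r}$. All output prices are then nonnegative, and $\lambda'_{\mathcal D}\sqsubseteq\lambda_{\mathcal D}$. The battery inputs and states are transfer variables that do not enter the heat balance, so they satisfy (8) as in Theorem 8a). For $u_{\rm f}$ and $u_{\rm h}$ there are three cases.

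- If $\lambda_{\rm e}\ge0$, both reduced costs are unchanged.
- If $\lambda_{\rm e}<0$ and $\eta_{\rm r}\lambda_{\rm h}\le1$, then $0\le\rho_{\rm f}'<\rho_{\rm f}$ and $\rho_{\rm h}'=\rho_{\rm h}$.
- Otherwise, $\rho_{\rm f}'=0$ and $\rho_{\rm h}<\rho_{\rm h}'=1-\eta_{\rm h}/\eta_{\rm r}\le0$.

Thus (P) holds. Theorem 6 now gives both directions. ∎

Above the threshold, the engine can be a cheaper source of heat than the heater. The relaxation may then run it for its heat and discard the electricity, which the physical network cannot do.

## V. Conclusion

We have characterized the networks of buffers and convex converters whose relaxation is exact in every feasible instance. The condition involves only the linearized network, and it replaces the requirements of [1], which were shown to be insufficient. It also excludes spurious local minima and allows an optimal trajectory to be computed from any feasible point by convex optimization. Necessity refers to the whole family of instances, including time-varying bounds and converter models, so an individual instance may be exact even if the condition fails. For combined eco-driving and energy management, the results give exactness with a reference known in advance, and for waste-heat recovery they give a sharp efficiency threshold.
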